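# Characterising Unionable Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of recursive functions is **Ex**-unionable if it can be added to every explanatorily learnable class without destroying learnability; **BC**-unionability is the behaviourally correct analogue. For both criteria we show that a class is unionable iff, for each learner, its members can be added individually with a common bound on the indices of the resulting learners. We then determine the unionable classes up to isomorphism: under a suitable bijection between the recursive functions and the rationals, which we do not claim to be effective, they are exactly the sets without a rational accumulation point. Hence no countable list of unionable classes contains a superset of every unionable class, and no learning criterion of the usual kind captures the notion. The index set of the learners whose class is unionable is $\Pi^0_5$-complete for **Ex** and $\Pi^0_6$-complete for **BC**. We also answer the two questions of Jain, Kötzing and Stephan on constructive **Ex**-unionability. Finally, although **Ex** and **BC** have isomorphic families of unionable classes, their families of learnable classes are not isomorphic under inclusion.

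## 1 Introduction

In Gold's model [7], a learner reads the values of a recursive function one after the other and keeps proposing programs. It succeeds *explanatorily* (**Ex**) if it settles on one correct program, and *behaviourally correctly* (**BC**) if almost all of its programs are correct. Bārzdiņš [2] and Blum and Blum [4] discovered that two learners cannot always be merged. For example, the self-describing functions and the functions of finite support form two **Ex**-learnable classes whose union has no **BC**-learner.

Jain, Kötzing and Stephan [9] asked which classes never take part in such a failure, and called them *unionable*. For finite learning the answer is due to Lindner, see [9, Theorem 11]: only the empty class is unionable. For **Ex** and **BC**, it is shown in [9] that unionable classes are nowhere dense, and that having a weakly confident and weakly reliable learner is sufficient. That paper also constructs a unionable class for which the merged learners cannot be found effectively. It gives no characterisation, and it leaves open whether its sufficient conditions for the two constructive versions of **Ex**-unionability are necessary.

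We obtain the following results. The first two hold for both **Ex** and **BC**.

1. Let $c_e(f)$ be the least index of a learner which learns $f$ and everything learnt by the $e$-th learner. A class is unionable iff every $c_e$ is bounded on it (Theorem 6).
2. There is a bijection from the recursive functions onto $\mathbb Q$ under which the unionable classes are exactly the sets with no accumulation point in $\mathbb Q$ (Theorem 10). Therefore they are not the subclasses of countably many fixed classes (Corollary 11). This excludes every characterisation of the form "the class is learnt by a recursive learner of such and such a type".
3. Whether the class learnt by a given learner is unionable is a $\Pi^0_5$-complete question for **Ex** and a $\Pi^0_6$-complete question for **BC** (Theorem 14). Thus no quantifier alternation in the definition can be saved.
4. Weakly confident learnability is necessary for constructive singleton-**Ex**-unionability (Theorem 15). In contrast, a constructively **Ex**-unionable class need not even have a weakly reliable learner (Theorem 16). This settles both questions from the conclusion of [9].
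5. By item 2, some permutation of the recursive functions carries the **Ex**-unionable classes onto the **BC**-unionable ones. No permutation does this for the learnable classes (Theorem 19).

Items 3 and 5 and the second half of item 4 rest on a coding theorem (Theorem 12). It turns the task of bounding a numerical function relative to the halting problem into an equivalent learning task.

Apart from [9], the closest earlier result is that three classes with learnable pairwise unions have a learnable union [1, 12]. We use it several times. Beros [3] located index sets of learnable language classes in the arithmetical hierarchy. Universal ideals were studied, for other families of ideals, by Hrušák and Meza-Alcántara [8].

## 2 Preliminaries

We mostly use the notation of [9] and refer to Soare [14] for recursion theory. The class of total recursive functions is $\mathcal R$, and $\varphi_0,\varphi_1,\ldots$ is an acceptable numbering. The halting problem is $K$ and its jump is $K'$. For an enumerated set $A$, the finite part enumerated by stage $s$ is $A[s]$. *Column $i$* is the set $\{\langle i,y\rangle\mid y\in\mathbb N\}$.

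The set of finite sequences of natural numbers is $\mathrm{Seq}$, the empty sequence is $\Lambda$, the prefix relation is $\preceq$, and $f[n]=f(0)\ldots f(n-1)$. A $\Pi^0_1$ *class* has the form $\{f\mid\forall n\,R(f[n])\}$ and a $\Sigma^0_2$ *class* has the form $\{f\mid\exists t\,\forall n\,R(t,f[n])\}$, with $R$ decidable.

A *learner* is a partial recursive map from $\mathrm{Seq}$ to $\mathbb N\cup\{?\}$, and $M_0,M_1,\ldots$ is an acceptable numbering of the learners. Suppose that $M$ is defined on all prefixes of $f\in\mathcal R$. Then $f\in\mathbf{Ex}(M)$ if $M(f[n])$ converges to an index of $f$, and $f\in\mathbf{BC}(M)$ if $M(f[n])$ is an index of $f$ for almost all $n$.

Throughout, $I$ is **Ex** or **BC**, and a class is *learnable* if it is contained in some $I(M)$. A learner can be replaced effectively by a total one which learns at least as much. Two classes are *compatible* if their union is learnable.

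**Definition 1 (see [9]).** Let $\mathcal S\subseteq\mathcal R$.

(a) $\mathcal S$ is *$I$-unionable* if it is compatible with every learnable class.

(b) $\mathcal S$ is *constructively $I$-unionable* if some recursive $h$ satisfies $\mathcal S\cup I(M_e)\subseteq I(M_{h(e)})$ for all $e$.

(c) $\mathcal S$ is *constructively singleton-$I$-unionable* if some recursive $h$ satisfies $\mathcal S\cup(\{\varphi_e\}\cap\mathcal R)\subseteq I(M_{h(e)})$ for all $e$.

(d) A total learner is *weakly confident* if its output is eventually constant on every $f\in\mathcal R$. It is *weakly reliable* if it **Ex**-learns every $f\in\mathcal R$ on which it converges to a number.

The unionable classes form an *ideal*, that is, they are closed under subsets and finite unions.

A *predictor* is also a partial recursive map $P:\mathrm{Seq}\to\mathbb N\cup\{?\}$; we number the predictors as $P_0,P_1,\ldots$. We say that $P$ *errs on $f$ at $x$* if $P(f[x])$ is defined and differs from $f(x)$. The same term applies to finite sequences of length greater than $x$. We say that $P$ *predicts* $f$ if $P(f[x])\!\downarrow=f(x)$ for almost all $x$.

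**Proposition 2 (Podnieks [13]).** A class is **BC**-learnable iff one predictor predicts all of its members. Both translations are effective.

Indeed, a learner $M$ gives the predictor $\sigma\mapsto\varphi_{M(\sigma)}(|\sigma|)$, and a predictor gives the learner whose conjecture continues the data by iterated prediction.

An *estimate* is a recursive map $G:\mathrm{Seq}\to\mathbb N$ with $G(\sigma)\le G(\tau)$ whenever $\sigma\preceq\tau$. Put $G(f)=\sup_nG(f[n])\in\mathbb N\cup\{\infty\}$. The next lemma uses the amalgamation technique for learning from an upper bound on the index, see Freivalds and Wiehagen [6].

**Lemma 3.** There is a function $b_I:\mathcal R\to\mathbb N$ such that a class $\mathcal S$ is learnable iff some estimate $G$ is *good* on every $f\in\mathcal S$, meaning that $b_I(f)\le G(f)<\infty$. Both translations are effective. For **Ex**, $b_I(f)$ is the least index of $f$, and the learner obtained from $G$ is total and converges whenever $G(f)<\infty$.

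*Proof.* Let $I=\mathbf{Ex}$. Given a total learner, let $G(\sigma)$ be its largest conjecture on the prefixes of $\sigma$, or $0$ if there is none. This estimate is good on every function learnt.

Conversely, given $G$, let $D(\sigma)$ consist of those $i\le G(\sigma)$ for which $\varphi_i$ is not seen to contradict $\sigma$ within $|\sigma|$ steps. Conjecture a program, depending only on $D(\sigma)$, which runs the members of $D(\sigma)$ in parallel and returns the first value found. If $G(f)<\infty$, then $D(f[n])$ converges to $\{i\le G(f)\mid\varphi_i\subseteq f\}$. If also $G(f)\ge b_I(f)$, the final conjecture computes $f$.

Let $I=\mathbf{BC}$. Define $b_I(f)$ as the least $t$ such that some $P_j$ with $j\le t$ predicts $f$ and errs on $f$ at no $x\ge t$. Given $P_j$, let $G(\sigma)$ be the maximum of $j$ and all $x+1$ such that $P_j$ is seen within $|\sigma|$ steps to err on $\sigma$ at $x$. This estimate is good on every function predicted by $P_j$.

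Conversely, given $G$, predict on $\sigma$ by running in parallel those $P_j$ with $j\le G(\sigma)$ which are not seen within $|\sigma|$ steps to err on $\sigma$ at any $x\ge G(\sigma)$. Suppose that $G$ is good on $f$. Then, on all long prefixes of $f$, none of the predictors used gives a wrong answer and at least one of them answers. □

Part (a) of the next proposition is due to Apsītis, Freivalds, Kriķis, Simanovskis and Smotrovs [1] for **Ex**, and it follows for both criteria from Pitt's results on probabilistic learning [12]. The last assertion of part (b) is due to Case and Fulk [5].

**Proposition 4.**

(a) Three pairwise compatible classes have a learnable union. Hence, if a learnable class $\mathcal S$ is a finite union of classes compatible with $\mathcal C$, then $\mathcal S$ is compatible with $\mathcal C$.

(b) If $\mathcal F$ is a $\Pi^0_1$ class, then a learner for $\mathcal S$ can be computed from learners for $\mathcal S\cap\mathcal F$ and $\mathcal S\setminus\mathcal F$. In particular, $\{f\}$ is unionable for every $f\in\mathcal R$.

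*Proof.* (a) Take estimates for the three pairwise unions. On each function in the whole union at least two of them are good, and then their median is good. The second assertion follows by induction on the number of classes.

(b) Follow a total learner for $\mathcal S\cap\mathcal F$ until the input is seen to lie outside $\mathcal F$. From then on follow a total learner for $\mathcal S\setminus\mathcal F$. For the last assertion take $\mathcal F=\{f\}$. □

## 3 A Characterisation of Unionability

Every single function can be added to every learner. What matters is how large the new learner has to be.

**Definition 5.** The *cost* of adding $f\in\mathcal R$ to $M_e$ is
$$c_e(f)=\min\{d\mid I(M_e)\cup\{f\}\subseteq I(M_d)\}.$$

**Theorem 6.** Let $I$ be **Ex** or **BC** and let $\mathcal S\subseteq\mathcal R$. The following are equivalent:

(a) $\mathcal S$ is $I$-unionable;

(b) for every learnable $\mathcal C$, each infinite subclass of $\mathcal S$ has an infinite subclass compatible with $\mathcal C$;

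(c) every $c_e$ is bounded on $\mathcal S$.

*Proof.* Clearly (a) implies (b). If $c_e$ is unbounded on $\mathcal S$, choose members of $\mathcal S$ on which it is strictly increasing. No infinite set of these is compatible with $I(M_e)$, since $c_e$ is bounded on every class compatible with $I(M_e)$. So (b) implies (c).

Assume (c). As $c_0$ is bounded, $\mathcal S$ is a finite union of learnable classes, and it suffices to show that each such class $\mathcal S'$ is unionable. Given $e$, the class $\mathcal S'$ is the union of finitely many classes $\{f\in\mathcal S'\mid c_e(f)=d\}$. Each of these is compatible with $I(M_e)$. By Proposition 4(a), so is $\mathcal S'$. □

## 4 The Ideal of Unionable Classes

Theorem 6 describes unionability by countably many boundedness conditions. We now show that every ideal with such a description occurs inside the ideal of unionable classes, and we use this to identify the latter.

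**Definition 7.** A *scaled set* is a countably infinite set $X$ with functions $c_0,c_1,\ldots:X\to\mathbb N$. A subset is *small* if every $c_e$ is bounded on it. A non-empty family $\mathcal L$ of infinite subsets of $X$ is *rich* if every $L\in\mathcal L$ satisfies:

(R1) for every $e$ there is an $L'\subseteq L$ in $\mathcal L$ on which $c_e$ is bounded;

(R2) there is an $e$ such that for every $k$ there is an $L'\subseteq L$ in $\mathcal L$ on which $c_e>k$.

An *embedding* is an injection under which a set is small iff its image is small. We write $X\cong Y$ if there is a bijective embedding. We scale $\mathcal R$ by the costs. We scale $\mathrm{Seq}$ by $c_e(\sigma)=\sigma(e)$ for $e<|\sigma|$ and $c_e(\sigma)=0$ otherwise.

**Lemma 8.** Every scaled set $X$ embeds into $\mathrm{Seq}$. If $\mathcal L$ is a rich family in $X$, then $\mathrm{Seq}$ embeds into $X$ with range contained in a member of $\mathcal L$.

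*Proof.* List $X$ without repetition as $x_0,x_1,\ldots$ and map $x_n$ to $c_0(x_n)\ldots c_n(x_n)$. This injection preserves each $c_e$ with finitely many exceptions, so it is an embedding.

For the second assertion, choose any $L_\Lambda\in\mathcal L$. Given $L_\sigma$, let $e(\sigma)$ witness (R2) for it. For each $a\in\mathbb N$, apply (R2) and then (R1) to obtain $L_{\sigma a}\subseteq L_\sigma$ in $\mathcal L$ on which $c_{e(\sigma)}>a$ and $c_{|\sigma|}$ is bounded. As these sets are infinite, we can choose pairwise distinct points $x_\sigma\in L_\sigma$.

Let $T\subseteq\mathrm{Seq}$ be small and fix $e$. Only finitely many members of $T$ have length at most $e$. The other members have only finitely many prefixes $\rho$ of length $e+1$, and $c_e$ is bounded on each such $L_\rho$. Hence $\{x_\sigma\mid\sigma\in T\}$ is small.

If $T$ is not small, take the least $i$ such that $c_i$ is unbounded on $T$. The members of $T$ have only finitely many prefixes of length $i$. For one of these, say $\rho$, there are infinitely many $a$ such that $\rho a$ has an extension in $T$. Then $c_{e(\rho)}$ is unbounded on $\{x_\sigma\mid\sigma\in T\}$. □

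Let $\mathcal Z$ be the learnable class of $\{0,1\}$-valued functions of finite support. The two parts of the next proof adapt the tree of mind changes in [9, Theorem 26] and the diagonalisation in [9, Proposition 14].

**Lemma 9.** $\mathcal R$ has a rich family consisting of subclasses of $\mathcal Z$.

*Proof.* A *frame* is a recursive map $\tau:\{0,1\}^*\to\{0,1\}^*$ such that, for every $\alpha$, the strings $\tau(\alpha0)$ and $\tau(\alpha1)$ are incomparable extensions of $\tau(\alpha)$, and $\tau(\alpha0)\in\tau(\alpha)0^*$. For $g\in\{0,1\}^{\mathbb N}$ put $\tau(g)=\bigcup_n\tau(g[n])$. The functions $\tau(g)$ form a $\Pi^0_1$ class $\mathcal F_\tau$. Since $\tau$ maps $\mathcal Z$ injectively into itself, $\mathcal Z\cap\mathcal F_\tau$ is infinite. The identity is a frame, compositions of frames are frames, and so is $\tau_\alpha:\beta\mapsto\tau(\alpha\beta)$. We show that the classes $\mathcal Z\cap\mathcal F_\tau$ form a rich family.

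Fix $\tau$. For a predictor $P$, let $\alpha^P$ be the first $\beta\succeq\alpha$ found such that $P$ errs on $\tau(\beta)$ at some $x\ge|\tau(\alpha)|$. We claim:

$(\ast)$ If $\alpha^P$ does not exist, then $P$ predicts no member of $\mathcal F_{\tau_\alpha}$.

Indeed, for every $\beta\succeq\alpha$, the predictor must then be undefined on the longest common prefix of $\tau(\beta0)$ and $\tau(\beta1)$. Every member of $\mathcal F_{\tau_\alpha}$ has infinitely many prefixes of this form.

For (R1), let $P$ predict all members of $I(M_e)$. If some $\alpha^P$ does not exist, put $\upsilon=\tau_\alpha$. Otherwise define a frame $\rho$ by
$$\rho(\Lambda)=\Lambda,\qquad\rho(\alpha0)=\rho(\alpha)0,\qquad\rho(\alpha1)=(\rho(\alpha)1)^P,$$
and put $\upsilon=\tau\circ\rho$. In this second case $P$ errs infinitely often on $\upsilon(g)$ whenever $g\notin\mathcal Z$. In both cases $\mathcal F_\upsilon\subseteq\mathcal F_\tau$ and $I(M_e)\cap\mathcal F_\upsilon\subseteq\mathcal Z$. By Proposition 4(b), the class $I(M_e)\cup(\mathcal Z\cap\mathcal F_\upsilon)$ is learnable. So $c_e$ is bounded on $\mathcal Z\cap\mathcal F_\upsilon$.

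For (R2), put $\alpha_{j,0}=0^j1$ and $\alpha_{j,n+1}=(\alpha_{j,n})^{P_j}$ for as long as these strings exist. Let $h_j=\bigcup_n\tau(\alpha_{j,n})$, and let $\mathcal C$ consist of the total $h_j$. To learn $\mathcal C$, wait for a prefix $\tau(0^j1)$ and output a program for $h_j$. Choose $e$ with $\mathcal C\subseteq I(M_e)$.

Given $k$, the class $\mathcal Z_k=\{f\in\mathcal Z\mid c_e(f)\le k\}$ is compatible with $I(M_e)$ by Proposition 4(a). So some $P_j$ predicts all members of $\mathcal Z_k\cup\mathcal C$. If $h_j$ were total, it would be a member of $\mathcal C$ on which $P_j$ errs infinitely often. Hence some $\alpha^{P_j}$ does not exist. By $(\ast)$, the class $\mathcal F_{\tau_\alpha}$ is disjoint from $\mathcal Z_k$. Thus $c_e>k$ on $\mathcal Z\cap\mathcal F_{\tau_\alpha}$. □

**Theorem 10.** Let $I$ be **Ex** or **BC**. There is a bijection $\pi:\mathcal R\to\mathbb Q$ such that a class $\mathcal S\subseteq\mathcal R$ is $I$-unionable iff $\pi(\mathcal S)$ has no accumulation point in $\mathbb Q$.

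*Proof.* List the rationals as $q_0,q_1,\ldots$. Scale $\mathbb Q$ by $c_e(q_e)=0$ and $c_e(q)=\lceil1/|q-q_e|\rceil$ for $q\ne q_e$. The small sets are then those without a rational accumulation point. The non-empty open intervals form a rich family: for (R1) pass to a subinterval at positive distance from $q_e$, and for (R2) choose $q_e$ inside the interval. By Lemmas 8 and 9, each of $\mathcal R$ and $\mathbb Q$ embeds into the other. By Theorem 6 it remains to show $\mathcal R\cong\mathbb Q$. We use Pełczyński's decomposition method [11].

Let $X\oplus Y$ be the disjoint union, in which a set is small iff both of its parts are small. Cutting $\mathbb Q$ at $\sqrt2$ gives two clopen sets homeomorphic to $\mathbb Q$, so $\mathbb Q\cong\mathbb Q\oplus\mathbb Q$.

For $i\in\{0,1\}$, let $\Theta_i(f)$ result from $f$ by replacing $f(0)$ with $2f(0)+i$. Every class has the form $\Theta_0(\mathcal S_0)\cup\Theta_1(\mathcal S_1)$ for unique $\mathcal S_0$ and $\mathcal S_1$, and it is learnable iff both of these are. Hence it is unionable iff both of these are. So $\mathcal R\cong\mathcal R\oplus\mathcal R$.

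The two embeddings give $\mathcal R\cong\mathbb Q\oplus X$ and $\mathbb Q\cong\mathcal R\oplus Y$, where $X$ and $Y$ are the complements of their ranges, with the inherited small sets. Therefore
$$\mathcal R\cong\mathbb Q\oplus\mathbb Q\oplus X\cong\mathbb Q\oplus\mathcal R\cong\mathcal R\oplus\mathcal R\oplus Y\cong\mathbb Q.\qquad\square$$

**Corollary 11.**

(a) Some permutation of $\mathcal R$ carries the **Ex**-unionable classes onto the **BC**-unionable classes.

(b) For every sequence $\mathcal S_0,\mathcal S_1,\ldots$ of $I$-unionable classes, some $I$-unionable subclass of $\mathcal Z$ is contained in no $\mathcal S_n$.

*Proof.* Part (a) is immediate from Theorem 10. For (b), Lemmas 8 and 9 give an embedding $\sigma\mapsto x_\sigma$ of $\mathrm{Seq}$ with range in $\mathcal Z$. The class $\{x_{0^na}\mid a\in\mathbb N\}$ is not unionable, so there is an $a_n$ with $x_{0^na_n}\notin\mathcal S_n$. The set $\{0^na_n\mid n\in\mathbb N\}$ is small, and its image is the required class. □

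A learning criterion of the usual kind has countably many admissible learners, and each of them learns exactly the subclasses of one class. All learning criteria in [9] are of this kind, as are their finite conjunctions and their relativisations to a fixed oracle. By part (b), no such criterion coincides with unionability, even on the subclasses of $\mathcal Z$.

## 5 Coding Bounds into Learning Problems

Let $\theta_0,\theta_1,\ldots$ be the standard numbering of the partial $K$-recursive functions. As usual, the value of a halting computation is smaller than its halting time. We say that $\theta$ *majorises $w$ on $X$* if $\theta(n)\!\downarrow\ge w(n)$ for all $n\in X$. We call $X$ *$w$-tame* if some partial $K$-recursive function does so.

**Theorem 12.** Let $w:\mathbb N\to\mathbb N$. Suppose that the relation $w(n)\le k$ is $\Pi^0_2$ if $I=\mathbf{Ex}$, and $\Sigma^0_3$ if $I=\mathbf{BC}$. Then there are $f_0,f_1,\ldots\in\mathcal R$ with $f_n(0)=n$ and the following properties, which hold uniformly in a formula for this relation.

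(a) $\mathcal F=\{f_n\mid n\in\mathbb N\}$ is a $\Pi^0_1$ class.

(b) From a partial $K$-recursive $\theta$ one can compute a learner which learns $f_n$ whenever $\theta(n)\!\downarrow\ge w(n)$, and which learns nothing outside $\{f_n\mid\theta(n)\!\downarrow\}$.

(c) From a predictor $P$ one can compute a partial $K$-recursive $\theta$ such that $\theta(n)\!\downarrow$ iff $P$ errs only finitely often on $f_n$, and $\theta(n)\ge w(n)$ whenever $P$ predicts $f_n$.

*Proof.* We first define uniformly r.e. sets $V_{n,k}$, increasing in $k$, such that $V_{n,k}$ is cofinite iff $w(n)\le k$.

For **Ex**, write $w(n)\le k$ as $\forall y\,\exists z\,R(n,k,y,z)$ with $R$ decidable, and put
$$V_{n,k}=\{x\mid\exists l\le k\ \forall y\le x\ \exists z\ R(n,l,y,z)\}.$$
This set is $\mathbb N$ if $w(n)\le k$ and is finite otherwise.

For **BC**, write $w(n)\le k$ as $\exists y\,A(n,k,y)$ with $A$ in $\Pi^0_2$. The statement that $A(n,l',y')$ fails for all $l'\le l$ and $y'\le y$ is $\Sigma^0_2$. It can therefore be written as $\exists z\,E(n,l,y,z)$, with $E$ in $\Pi^0_1$ and at most one witness $z$. Let $V_{n,k}$ be the complement of
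$$\{\langle l,y,z\rangle\mid k\le l\le y\text{ and }E(n,l,y,z)\}.$$
If $w(n)>k$, the displayed set has a member for each $y\ge k$. If $A(n,k,y_0)$ holds, all of its members have $y<y_0$, so it is finite.

In both cases we choose the enumerations so that $V_{n,k}[s]\subseteq V_{n,k+1}[s]$.

*Construction.* Fix $n$. We obtain $f_n$ as the limit of functions $f_n^s$ by a finite injury argument, starting from $f_n^0=n0^\infty$. Requirement $k=\langle j,c\rangle$ aims at an error of $P_j$ at some $x>k$. At any time it either *waits* or *holds* a position; initially it waits. At stage $s\ge1$, a waiting requirement $k=\langle j,c\rangle$ *can act via $x$* if

- $k<x<s$ and $x$ exceeds all positions held by requirements below $k$;
- $P_j(f_n^{s-1}[x])$ halts within $s$ steps; and
- its output differs from $f_n^{s-1}(x)$, or $x\notin V_{n,k}[s]$.

The least requirement which can act, if there is one, acts via its least $x$. If the output equals $f_n^{s-1}(x)$, we set $f_n^s(x)=s$, which is larger than the old value. All other values are kept. The requirement now holds $x$, and all larger requirements return to waiting.

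*Verification.* By induction, each requirement acts finitely often. With oracle $K$ one can find a stage $s_{n,k}$ after which no requirement up to $k$ acts. Position $x$ is changed only by requirements below $x$, so the limit $f_n$ exists. If $\langle j,c\rangle$ holds $x$ forever, then no position up to $x$ changes again, and $P_j$ errs on $f_n$ at $x$.

(a) For $x\ge1$, the value $f_n(x)$ is the last stage at which position $x$ changes, or $0$ if there is none. Thus $g\in\mathcal F$ iff $f_{g(0)}^s(x)=g(x)$ for all $x\ge1$ and all $s\ge g(x)$.

(b) Put $\psi_{n,k}(x)=f_n^s(x)$ for the least $s\ge s_{n,k}$ with $x\in V_{n,k}[s]$. No requirement can change position $x$ after this stage. So $\psi_{n,k}$ is the restriction of $f_n$ to $V_{n,k}$, and an index for it can be computed with oracle $K$. Taking $k=w(n)$ shows that $f_n$ is recursive.

On an input of length $s\ge1$ beginning with $n$, the learner simulates the oracle computation of an index for $\psi_{n,\theta(n)}$. It uses $s$ steps and oracle $K[s]$. It outputs ? if the input has been seen to leave $\mathcal F$, if the simulation does not halt, or if the computation differs from the one for $s-1$. Otherwise it outputs the index found; for **BC**, it first patches that program with the data seen. If $\theta(n)\!\downarrow\ge w(n)$, this learns $f_n$. If $\theta(n)\!\uparrow$, or if the input is outside $\mathcal F$, the learner outputs ? infinitely often.

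(c) Let $P=P_j$. Let $\theta(n)$ be the least $k$ of the form $\langle j,c\rangle$ which eventually waits forever. This function is partial $K$-recursive. If $\theta(n)\!\uparrow$, then $P$ errs on $f_n$ at arbitrarily large positions.

Suppose that $\theta(n)=k$. Let $x$ exceed $k$ and all positions held forever by smaller requirements, and suppose that $P(f_n[x])$ is defined. If the prediction were wrong, or if $x\notin V_{n,k}$, then $k$ could act via $x$ at every sufficiently late stage. This is impossible after stage $s_{n,k}$. So $P$ errs only finitely often on $f_n$. Moreover, if $P$ predicts $f_n$, then $V_{n,k}$ is cofinite, and hence $k\ge w(n)$. □

Write $\mathcal F(X)=\{f_n\mid n\in X\}$. By (b), (c) and Proposition 2, the class $\mathcal F(X)$ is learnable iff $X$ is $w$-tame. By (a) and Proposition 4(b), it is unionable iff $X\cup Y$ is $w$-tame for every $w$-tame $Y$.

## 6 The Complexity of Unionability

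Let $B$ be $K$-r.e. and let $Q\subseteq B$. For $n$ in column $i$ define
$$w_Q(n)=\begin{cases}\text{the stage at which }n\text{ enters }B,&\text{if }n\in Q;\\ 0,&\text{if }n\in B\setminus Q;\\ \text{the largest halting time of a convergent }\theta_j(n)\text{ with }j<i,&\text{if }n\notin B.\end{cases}$$
Here and below, an empty maximum is $0$. As in [9, Theorem 20], the idea is that later columns defeat more learners.

We have $w_B(n)>k$ iff $n\notin B[k]$ and, in addition, either $n\in B$ or some $\theta_j(n)$ with $j<i$ halts after more than $k$ steps. This condition is $K$-r.e., so $w_B(n)\le k$ is $\Pi^0_2$. Furthermore, $w_Q(n)\le k$ iff $w_B(n)\le k$ or $n\in B\setminus Q$. This is $\Sigma^0_3$ if $Q$ is $\Pi^0_3$.

**Lemma 13.** Suppose that $I=\mathbf{Ex}$ and $Q=B$, or that $I=\mathbf{BC}$ and $Q$ is $\Pi^0_3$. Apply Theorem 12 to $w=w_Q$. From indices for $B$ and $Q$ one can compute a learner $M$ with $I(M)=\mathcal F(B)$. This class is unionable iff, for every $i$, some $K$-r.e. set $Y_i$ is disjoint from $Q$ and contains all members of column $i$ outside $B$.

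*Proof.* The stage of entry into $B$ is a partial $K$-recursive function with domain $B$, and it majorises $w$ on $B$. So Theorem 12(b) provides $M$.

Suppose that the sets $Y_i$ exist, and let $\theta_j$ majorise $w$ on $X$. By the last clause in the definition of $w$, every member of $X\setminus B$ lies in a column $i\le j$. Define $\theta(n)$ as the first result delivered by the following two processes.

- The first waits for $n$ to enter $B$ and returns the stage of entry.
- The second runs only if $n$ lies in a column $i\le j$. It waits for $n$ to enter $Y_i$ and then returns $\theta_j(n)$.

For $n\in X\setminus B$, only the second process halts, and its result is at least $w(n)$. For $n\in B$, the first process halts with a result of at least $w(n)$. If the second halts as well, then $n\notin Q$ and $w(n)=0$. Hence $B\cup X$ is $w$-tame, and $\mathcal F(B)$ is unionable.

Conversely, let $\mathcal F(B)$ be unionable and fix $i$. For $r\le i$, let $X_r$ consist of those $n\notin B$ in column $i$ for which exactly $r$ of the computations $\theta_j(n)$ with $j<i$ halt. Waiting for $r$ of them to halt shows that $X_r$ is $w$-tame. Hence some partial $K$-recursive $\theta$ majorises $w$ on $B\cup X_r$. The $K$-r.e. set
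$$\{n\mid\theta(n)\!\downarrow\text{ and }n\notin B[\theta(n)]\}$$
contains $X_r$ and is disjoint from $Q$. Let $Y_i$ be the union of these sets over $r\le i$. □

We use three classical facts, each relativised to an oracle $D$. The indices of the $D$-r.e. sets which are $D$-recursive form a $\Sigma^{0,D}_3$-complete set, and so do the indices of the cofinite $D$-r.e. sets [14]. The third fact is Lachlan's major subset theorem [10]: every $D$-r.e. set $U$ which is not $D$-recursive has a $D$-r.e. subset $U_0$ such that $U\setminus U_0$ is infinite and every $D$-r.e. superset of $\mathbb N\setminus U$ contains almost all of $U\setminus U_0$.

**Theorem 14.**

(a) $\{e\mid\mathbf{Ex}(M_e)\text{ is }\mathbf{Ex}\text{-unionable}\}$ is $\Pi^0_5$-complete.

(b) $\{e\mid\mathbf{BC}(M_e)\text{ is }\mathbf{BC}\text{-unionable}\}$ is $\Pi^0_6$-complete.

*Proof.* The relation $\varphi_i\in I(M_e)$ is $K'$-recursive for **Ex** and $\Sigma^0_3$ for **BC**. The class $I(M_e)$ is unionable iff
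$$\forall d\ \exists d'\ \forall i\ [\varphi_i\in I(M_e)\cup I(M_d)\Rightarrow\varphi_i\in I(M_{d'})].$$
This gives both upper bounds.

(a) Let $A$ be $\Pi^0_5$. From $z$ one can compute a $K$-r.e. set $B$ such that $z\in A$ iff the intersection of $B$ with each column is $K$-recursive. Take $Q=B$. Then a set $Y_i$ as in Lemma 13 exists iff the intersection of $B$ with column $i$ is $K$-recursive. So the lemma gives the reduction.

(b) Let $A$ be $\Pi^0_6$. From $z$ one can compute uniformly $K'$-r.e. sets $H_0,H_1,\ldots$ such that $z\in A$ iff all $H_i$ are cofinite. Fix $U$ and $U_0$ as in Lachlan's theorem for $D=K$. The increasing enumeration $u_0,u_1,\ldots$ of $U\setminus U_0$ is $K'$-recursive. Put
$$B=\{\langle i,u\rangle\mid i\in\mathbb N,\ u\in U\},\qquad Q=\{\langle i,u_y\rangle\mid i\in\mathbb N,\ y\notin H_i\}.$$
Then $Q$ is $\Pi^0_3$, uniformly in $z$. If $H_i$ is cofinite, removing the finitely many members of $Q$ from column $i$ gives a set $Y_i$. Otherwise the choice of $U_0$ shows that there is no such set. Lemma 13 again gives the reduction. □

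## 7 Constructive Unionability

Two sufficient conditions are proved in [9, Theorems 16 and 17]. A class with a weakly confident **Ex**-learner is constructively singleton-**Ex**-unionable. If the learner is also weakly reliable, the class is constructively **Ex**-unionable. We show that the first condition is necessary and the second is not.

**Theorem 15.** A class is constructively singleton-**Ex**-unionable iff it is **Ex**-learnt by a weakly confident learner.

*Proof.* Only necessity remains to be shown. Let $h$ witness that $\mathcal S$ is constructively singleton-**Ex**-unionable, and let $G_e$ be the estimate obtained from $M_{h(e)}$ by Lemma 3. Put
$$G(\sigma)=\min_e\max\{e,G_e(\sigma)\}.$$
Only the numbers $e\le G_0(\sigma)$ matter, so $G$ is an estimate. If $G(f)\le t$, then one $e\le t$ satisfies $G_e(f[n])\le t$ for infinitely many $n$, and hence for all $n$. It follows that $G(f)=\min_e\max\{e,G_e(f)\}$.

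This value is finite for every $f\in\mathcal R$, as one sees by taking $e$ to be an index of $f$. For $f\in\mathcal S$ it is at least $b_{\mathbf{Ex}}(f)$, since every $G_e$ is good on $f$. So the learner obtained from $G$ is weakly confident and learns $\mathcal S$. □

**Theorem 16.** There is a constructively **Ex**-unionable class which no weakly reliable learner **Ex**-learns.

*Proof.* Let $A$ be $K$-r.e. but not $K$-recursive. For $n\notin A$ put $w(n)=0$. If $n$ enters $A$ at stage $t$, let $w(n)$ be the largest halting time of a convergent $\theta_j(n)$ with $j<t$. The relation $w(n)>k$ is $K$-r.e., so Theorem 12 applies. By the definition of $w$:

$(\dagger)$ If $\theta_j(n)\!\downarrow\ge w(n)$, then $n\notin A$ or $n\in A[j]$.

Let $\mathcal S=\mathcal F(\mathbb N\setminus A)$. Given $e$, use Proposition 2 and Theorem 12(c) to compute a $j$ such that $\theta_j$ majorises $w$ on $X=\{n\mid f_n\in\mathbf{Ex}(M_e)\}$. Put $\theta(n)=\theta_j(n)$ for $n\in A[j]$ and $\theta(n)=0$ otherwise. By $(\dagger)$, this function majorises $w$ on $X\cup(\mathbb N\setminus A)$. Theorem 12(b) and Proposition 4(b) now give, effectively in $e$, a learner for $\mathcal S\cup\mathbf{Ex}(M_e)$.

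Suppose that a weakly reliable $M$ learns $\mathcal S$. Let $P(\sigma)={?}$ if $M(\sigma)={?}$ or if $M$ has just changed its output at $\sigma$. Otherwise let $P(\sigma)=\varphi_{M(\sigma)}(|\sigma|)$. Then $P$ predicts every function learnt by $M$. Let $\theta_j$ be obtained from $P$ by Theorem 12(c). It is defined on all $n\notin A$.

If $\theta_j(n)\!\downarrow$, then $P$ errs only finitely often on $f_n$, so $M$ converges to a number on $f_n$. By weak reliability $M$ learns $f_n$, and therefore $\theta_j(n)\ge w(n)$. Now $(\dagger)$ gives $\mathbb N\setminus A=\mathrm{dom}(\theta_j)\setminus A[j]$. This set is $K$-r.e., contrary to the choice of $A$. □

## 8 Comparing Ex- and BC-Learnable Classes

Corollary 11(a) raises the question whether **Ex** and **BC** differ at all, once the functions may be renamed. A pattern of eight classes tells them apart. Let $\mathcal J$ consist of the intervals
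$$\{1\},\ \{2\},\ \{3\},\ \{4\},\ \{5\},\ \{1,2\},\ \{2,3,4\},\ \{4,5\}.$$
An *$I$-realisation* is a family of infinite classes $\mathcal S_J\subseteq\mathcal R$ such that, for all $J,J'\in\mathcal J$:

(i) if $J\cap J'\ne\emptyset$, then $\mathcal S_J\cup\mathcal S_{J'}$ is learnable;

(ii) if $J\cap J'=\emptyset$, then no learnable class has infinite intersection with both $\mathcal S_J$ and $\mathcal S_{J'}$.

**Lemma 17.** There is no **Ex**-realisation.

*Proof.* Suppose that there is one, and write $b=b_{\mathbf{Ex}}$. Choose a non-principal ultrafilter on each $\mathcal S_J$. A property of functions *holds at $J$* if the members of $\mathcal S_J$ having it form a set in this ultrafilter. Define two relations:

- $J\sqsubseteq J'$ if every $\Sigma^0_2$ property which holds at $J$ holds at $J'$;
- $J\lhd J'$ if every estimate $G$ with $G<\infty$ at $J$ satisfies $G<b$ at $J'$.

The $\Sigma^0_2$ classes are exactly the classes $\{f\mid G(f)<\infty\}$. To obtain $G$ from a class, let $G(\sigma)$ be the least witness $t<|\sigma|$ not yet refuted by $\sigma$, or $|\sigma|$ if there is none. Hence $J\lhd J'$ implies $J\sqsubseteq J'$. We need three further facts.

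(1) *$J$ and $J'$ are disjoint iff $J\lhd J'$ or $J'\lhd J$.* If the intervals meet, an estimate which is good on $\mathcal S_J\cup\mathcal S_{J'}$ refutes both relations. Conversely, suppose that both relations fail. Then some $G$ is finite at $J$ and satisfies $G\ge b$ at $J'$. After taking its maximum with an estimate which is good on $\mathcal S_J$, we may assume that $G$ is good at $J$. Symmetrically, some $H$ is good at $J'$ and satisfies $H\ge b$ at $J$. Then $\min\{G,H\}$ is good at both, so the intervals meet by (ii).

(2) *Each of $J\sqsubseteq J'\lhd J''$ and $J\lhd J'\sqsubseteq J''$ implies $J\lhd J''$.* The first implication holds because $G(f)<\infty$ is a $\Sigma^0_2$ property. The second holds because $G(f)<b(f)$ is also one: it says that, for some $t$, we have $G(f)\le t$ and no $i\le t$ is an index of $f$. In particular, $\lhd$ is transitive.

(3) *If $J\sqsubseteq J''$ and $J'\sqsubseteq J''$, then $J\sqsubseteq J'$ or $J'\sqsubseteq J$.* Otherwise some $G$ is finite at $J$ and infinite at $J'$, while some $H$ behaves in the opposite way. Then $G<H$ holds at $J$ and $H<G$ holds at $J'$. Both properties are $\Sigma^0_2$, so both hold at $J''$, which is impossible.

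By (1) and the symmetry of $\mathcal J$, we may assume $\{1\}\lhd\{5\}$. Suppose that $J\lhd\{5\}$, that $J'$ meets $J$ and that $5\notin J'$. Then $J'\lhd\{5\}$, since otherwise $J\lhd\{5\}\lhd J'$ would make $J$ and $J'$ disjoint. Applying this repeatedly gives $J\lhd\{5\}$ for $J=\{1,2\}$, then for $T=\{2,3,4\}$, and then for $\{2\}$, $\{3\}$ and $\{4\}$.

By (1), these three singletons can be arranged as $J_1\lhd J_2\lhd J_3$. By (3), either $J_2\sqsubseteq T$ or $T\sqsubseteq J_2$. By (2), either $J_1\lhd T$ or $T\lhd J_3$. Both contradict (1), because $T$ meets $J_1$ and $J_3$. □

The next proof distributes numbers alternately, in the manner of Friedberg's splitting theorem, see [14].

**Lemma 18.** There is a **BC**-realisation.

*Proof.* List the following events $K$-recursively, one per step. For each $n$ there is an event "$n$ appears". If $n$ lies in column $k$, then for each $j<k$ with $\theta_j(n)\!\downarrow$ there is a later event "$\theta_j(n)$ halts". It is listed at a step greater than $\theta_j(n)$.

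The numbers in column $k$ move through *states* $(p,r)$. Here $p\in\{1,\ldots,5\}$ is the *position*, and $r$ is a partial map from $\{0,\ldots,k-1\}$ to $\{1,\ldots,p\}$. The rules are as follows.

- When $n$ appears, it enters $(1,\emptyset)$.
- When "$\theta_j(n)$ halts" is listed, $n$ passes from its state $(p,r)$ to $(p,r\cup\{j\mapsto p\})$.
- If $n$ is the second, fourth, sixth, … number of its column to enter a state $(p,r)$ with $p<5$, it passes within the same step to $(p+1,r)$. This rule then applies again.

No number enters a state twice. So each number has a final state, which can be computed with oracle $K'$. Let $\eta_p(n)$ be the step at which $n$ reaches position $p$. This is a partial $K$-recursive function.

Let $r^p$ denote the restriction of $r$ to the arguments with value at most $p$. We claim that for each column there is an $r$ such that, for every $p$, infinitely many numbers of the column have final state $(p,r^p)$.

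The state $(1,\emptyset)$ is entered infinitely often. Suppose that $(p,r')$ is entered infinitely often. Extend $r'$ by entries with value $p$ to a maximal $r''$ such that $(p,r'')$ is entered infinitely often. Every second number entering this state remains in it at least until its next event. By maximality, only finitely many of these numbers ever leave. If $p<5$, the other numbers enter $(p+1,r'')$, and we repeat the argument there. The map obtained for $p=5$ proves the claim.

With oracle $K'$ we can therefore find, for each $k$, a map $r_k$ and distinct numbers $n_{k,J}$ in column $k$, one for each $J\in\mathcal J$, such that $n_{k,J}$ has final state $(\max J,r_k^{\max J})$. Put
$$w(n_{k,J})=\eta_{\min J}(n_{k,J}),$$
and let $w$ be $0$ elsewhere. Since $w$ is $K'$-recursive, Theorem 12 applies for **BC**. By a diagonal argument, choose an infinite set $N$ such that, for each $j$, the value $r_k(j)$ is eventually constant or eventually undefined as $k$ runs through $N$. Let
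$$\mathcal S_J=\mathcal F(\{n_{k,J}\mid k\in N\}).$$

If $p\in J$, then $\eta_p$ majorises $w$ on all the numbers $n_{k,J}$. This gives (i).

Now let $j<k$ and $\theta_j(n_{k,J})\!\downarrow\ge w(n_{k,J})$. The corresponding event is listed after $n_{k,J}$ has reached position $\min J$, and this number never goes beyond position $\max J$. Hence $r_k(j)\in J$. Consequently, if $\theta_j$ majorises $w$ at $n_{k,J}$ for infinitely many $k\in N$, then the eventual value of $r_k(j)$ exists and lies in $J$. This cannot hold for two disjoint intervals, which gives (ii). □

**Theorem 19.** The **Ex**-learnable classes and the **BC**-learnable classes, each ordered by inclusion, are not isomorphic.

*Proof.* The atoms of both orders are the singletons, so an isomorphism is induced by a permutation of $\mathcal R$. Such a permutation would turn the realisation from Lemma 18 into one excluded by Lemma 17. □

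## 9 Conclusion

For **Ex** and **BC**, a class is unionable exactly when the cost of adding its individual members to any given learner is bounded. The resulting ideal is isomorphic to the ideal of sets of rationals without a rational accumulation point. This explains why conditions such as confidence and reliability could not give a characterisation: they describe countably generated families, and this ideal is not one. The completeness results show that the notion stays maximally complex for classes of the form $I(M)$.

Several questions remain open. We have not characterised constructive **Ex**-unionability by a property of a single learner. We also do not know the isomorphism types of the orders of all **Ex**-learnable and all **BC**-learnable classes. In particular, we do not know whether the first of them changes when the final program may make a fixed number of errors.
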